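\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{assum}[teo]{Assumption}
\newtheorem{cor}[teo]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Risk}{\mathcal E}
\newcommand{\Stat}{\mathcal S}
\newcommand{\hz}{\hat z}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Dimension Threshold for\\
Unconstrained Federated Affine Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unconstrained affine monotone variational inequalities in $\R^n$.
They are solved by $M$ devices that share a bounded-variance oracle and make
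$K$ sequential calls in each of $R$ rounds, with no limit on query norms,
messages, or computation. We prove that the minimax restricted weak gap over
all randomized algorithms has a sharp threshold at $n=MKR$. Fix
$\eta\in(0,1)$. If $n\ge(1+\eta)MKR+16$, no algorithm improves the $1/(KR)$
optimization term of Local Stochastic Extragradient by more than a factor
depending on $\eta$. If $n\le(1-\eta)MKR$, this term disappears. The previous
lower bound for arbitrary algorithms used a dimension of order $M(KR)^2$. The
threshold determines the round complexity in every dimension up to absolute
constants.

The same method determines the randomized parallel matrix--vector complexity
of positive definite linear systems. For condition number $\kappa\ge2$ and
relative root-mean-square error $\varepsilon\le1/2$, the necessary and
sufficient number of batches of $M$ exact products is
$\Theta(\min\{\lceil n/M\rceil,\sqrt\kappa\log(1/\varepsilon)\})$. Chebyshev
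iteration on a single device has the optimal leading constant when
$\varepsilon\to0$ and $M\sqrt\kappa\log(1/\varepsilon)=o(n)$. The lower bounds
follow from martingale inequalities for the transfer matrix of a partially
revealed Haar isometry.
\end{abstract}

\section{Introduction}

Variational inequalities (VIs) with an affine monotone operator include
bilinear games, convex quadratic minimization, and positive definite linear
systems. Large instances are solved by methods that only evaluate the
operator, such as extragradient~\cite{Kor}. In the intermittent-communication
(IC) model~\cite{WWSMS,WBSS}, the evaluations are spread over $M$ devices,
each making $K$ sequential calls in each of $R$ rounds. An algorithm then has
depth $T=KR$ and total budget $N=MT$.

Dvinskikh, Novoselov, and Gasnikov~\cite{DNG} proved that Local Stochastic
Extragradient (Local SEG) attains a weak gap of order
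\[
\frac{L\Omega^2}{T}+\frac{\sigma\Omega}{\sqrt N}
\]
on unconstrained affine VIs, improving an estimate of Wang and Kale~\cite{WK}.
Here $L$ is the Lipschitz constant, $\Omega$ bounds the distance to a root,
and $\sigma$ is the noise level. Additional devices reduce only the second
term. Can they also reduce the first? In other words, can parallel evaluations
replace sequential ones? Block Krylov methods, sketching, and randomized
preconditioning all attempt such an exchange.

The answer must involve the dimension $n$. The matching lower bound
of~\cite{DNG} holds for $n\ge4T+4$, but only for zero-respecting algorithms.
It fails without that restriction, because $n+1$ exact calls identify an
affine map. Novoselov et al.~\cite{NDDG} obtained the same lower bound for all
randomized algorithms in a dimension of order $MT^2$. In a prescribed
dimension, their result certifies a depth of order at most $\sqrt{n/M}$,
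whereas identification takes depth about $n/M$. This leaves room for a
polynomial parallel speedup.

We prove that there is no such speedup. As long as the budget is a fixed
fraction short of reading the whole operator, $M$ devices have the same
worst-case optimization rate as one device. This remains true if they
communicate after every call.

\paragraph{Contributions.}
All results concern unconstrained problems and an oracle common to all
devices.
\begin{enumerate}
\item For $n\ge N+16$, every randomized algorithm has worst-case expected gap
at least $c(1-N/n)^{13}L\Omega^2/T$, even without noise. For $n<N$, a
nonadaptive method has expected gap at most $12\sigma\Omega/\sqrt{N-n}$. This
locates the threshold, including its leading constant, and gives the round
complexity in every dimension.
\item For exact oracles, we determine the parallel depth of positive definite
and of strongly monotone linear systems, jointly in $n$, $M$, the condition
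number, and the mean-square accuracy. In the positive definite case, the lower
bound has the Chebyshev exponent up to a factor $1+O(N/n)$.
\item For $n\ge40N$, the classical rates $1/T$ for bilinear games and $1/T^2$
for convex quadratics are optimal among all randomized parallel algorithms.
\end{enumerate}

\paragraph{Related work and scope.}
Resisting oracles give tight bounds for deterministic linear
solvers~\cite{Nem}. They do not extend directly to randomized solvers, and the
randomized parallel bounds of~\cite{WWSMS,WBSS} use nonquadratic functions to
hide information. For sequential randomized solvers, Simchowitz~\cite{Sim}
proved a $\sqrt\kappa$ bound in polynomially large dimension. Braverman et
al.~\cite{BHSW} and Wu and Fang~\cite{WF} proved bounds that are linear in the
dimension up to polylogarithmic factors. Derezi\'nski, Epperly, and
Meyer~\cite{DEM}, building on~\cite{Chewi}, proved that about
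$\frac14\kappa\log(1/\varepsilon)$ products are needed for general systems and
$\frac14\sqrt\kappa\log(1/\varepsilon)$ for positive definite ones. They point
out that their technique gives nothing for $n\lesssim\kappa^6$.
Shamir~\cite{Sha} gave a simpler proof of the same orders when the dimension
is unrestricted. Transpose-free solvers are studied further in~\cite{CEMMU},
and parallel lower bounds for sampling in~\cite{Dog}.

We use the hidden random matrix method of~\cite{BHSW}, in the Haar form found
in~\cite{DEM}. Our transfer matrix is, up to normalization, the characteristic
function of a partial isometry~\cite{SNF}. The approximate conservation of its
total loss was suggested by Kac's recurrence formula and its unitary
analogue~\cite{GVWW}. What is new, to our knowledge, is the use of this
conservation to bound the progress of an entire batch of adaptive queries. We
do not treat constraints, heterogeneous devices, or bit complexity.

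\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:main} establishes
the threshold, and Section~\ref{sec:structured} treats structured operators.
The appendices contain the lower-bound proofs.

\section{Problem setting and minimax risk}
\label{sec:setting}

\paragraph{Notation.}
We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for
the Frobenius norm, and $P_U$ for the orthogonal projection onto $U$. The
letters $c,C$ denote positive absolute constants that may change between
occurrences. The relation $\asymp$ means equality up to such constants, and
$\asymp_\eta$ allows them to depend on $\eta$.

\subsection{Intermittent communication}

An IC algorithm runs for $R$ rounds on $M$ devices. Each device makes at most
$K$ adaptive calls per round, and the devices exchange information at the end
of the round. Queries and the output are arbitrary measurable functions of the
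available replies and of a random seed independent of the instance.
Throughout,
\[
T:=KR,\qquad N:=MKR.
\]

\paragraph{Lower-bound algorithm class.}
A \emph{$T$-stage algorithm} makes at most $M$ calls in each of $T$ stages and
may choose them using all earlier replies and its seed. Every IC algorithm is
of this form: call $k$ of round $r$ belongs to stage $(r-1)K+k$. Our lower
bounds hold for all $T$-stage algorithms, with no span or support condition.

\subsection{Affine operators, oracle, and merit function}

Fix $L,\Omega>0$ and $\sigma\ge0$. We use the unconstrained model
of~\cite{DNG}.

\begin{assum}[Affine monotone operator]
\label{as:op}
The operator is $G(z)=Jz+q$ on $\R^n$, with $J+J^\top\succeq0$ and
$\norm J\le L$. It has a designated root $z^\star$ with
$\norm{z^\star}\le\Omega$.
\end{assum}

\begin{assum}[Stochastic oracle]
\label{as:oracle}
A call at any $z\in\R^n$ returns $G(z)$ plus an error. Given the past, the
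error has mean zero and second moment at most $\sigma^2$, and the errors of
simultaneous calls are independent.
\end{assum}

An \emph{instance} is an operator, root, and oracle satisfying both
assumptions. The oracle is \emph{exact} if its errors vanish. The restricted
weak gap and the minimax risk are
\[
\Gap_\Omega(\hz):=\sup_{\norm{z-z^\star}\le\Omega}\inner{G(z)}{\hz-z}\ge0,
\qquad
\Risk_n:=\inf_{\text{IC algorithms}}\ \sup_{\text{instances}}
\E\Gap_\Omega(\hz).
\]

\subsection{Known bounds}

Put $\Stat:=\min\{L\Omega^2,\sigma\Omega/\sqrt N\}$. The results
of~\cite[Section~3]{DNG} give, for every $n\ge1$,
\begin{equation}
\label{eq:known}
c\,\Stat\le\Risk_n\le C\left(\frac{L\Omega^2}{T}+\Stat\right).
\end{equation}
The left inequality is their statistical lower bound for arbitrary randomized
algorithms. For the right inequality, they show that $t$ iterations of Local
SEG, with two calls per iteration and one final aggregation, give expected gap
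at most $12(L\Omega^2/t+\sigma\Omega/\sqrt{Mt})$. Take $t=\lfloor T/2\rfloor$,
or return the origin, whose gap is at most $2L\Omega^2$.

\section{Main results for unconstrained affine VIs}
\label{sec:main}

This section determines which side of~\eqref{eq:known} is the true rate.

\subsection{Depth lower bound above the threshold}

\begin{teo}[Depth lower bound]
\label{thm:lower}
Let $n\ge N+16$. There is a distribution on instances in $\R^n$, each with an
exact oracle and a unique root, under which every randomized $T$-stage
algorithm satisfies
\[
\E\Gap_\Omega(\hz)\ge c\left(1-\frac Nn\right)^{13}\frac{L\Omega^2}{T}.
\]
\end{teo}

\noindent\textit{Proof sketch.}
The hard equation is $x=b+\rho Sx$, where $S$ is a random isometry and
$1-\rho$ is of order $1/T$. Its solution is traced out by a signal that starts
at $b$, is moved repeatedly by $S$, and is damped by $\rho$ at each move. The
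algorithm can follow the signal only until it leaves the subspace on which $S$
is known. The part that leaves, called the frontier vector, bounds the gap
from below.

A stage of queries extends the known subspace, and the frontier vector
re-enters it in a random direction. The resulting energy loss is governed by
the average loss over all unexplored directions. We show that the total loss
over these directions stays of order $n(1-\rho^2)$, whatever the algorithm
does. While a fixed fraction of the space is unexplored, one stage therefore
dissipates only $O(1-\rho^2)$ of the energy, regardless of $M$.
Appendices~\ref{app:isometry} and~\ref{app:real} give the proof.

\subsection{Identification below the threshold}

That enough exact replies identify an affine map is noted in~\cite{NDDG}. With
noise, one distant query per column suffices.

\begin{pro}[Identification]
\label{pro:upper}
If $n<N$, an algorithm with nonadaptive queries and one final communication
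has $\E\Gap_\Omega(\hz)\le12\sigma\Omega/\sqrt{N-n}$ on every instance.
\end{pro}

\begin{proof}
Make $N-n$ calls at the origin, and let $\hat q$ be the mean reply. Put
$\ell=2\Omega\sqrt{nN}$ and make one call at each of
$\ell e_1,\dots,\ell e_n$. Subtracting $\hat q$ from these replies and
dividing by $\ell$ gives the columns of a matrix $\hat J$. Since the errors
are uncorrelated,
\[
\E\norm{\hat q-q}\le\frac{\sigma}{\sqrt{N-n}},\qquad
\Omega\,\E\norm{\hat J-J}_F\le\frac{2\sigma\Omega\sqrt n}{\ell}
=\frac\sigma{\sqrt N}.
\]
Let $\hz$ minimize $\norm{\hat Jz+\hat q}$ over $\norm z\le\Omega$. Comparison
with $z^\star$ gives
$\norm{G(\hz)}\le2(\norm{\hat q-q}+\Omega\norm{\hat J-J})$. For
$\norm{z-z^\star}\le\Omega$, monotonicity gives
$\inner{G(z)}{\hz-z}\le\inner{G(\hz)}{\hz-z}\le3\Omega\norm{G(\hz)}$. Taking
expectations finishes the proof.
\end{proof}

This method relies on the variance bound far from the root, and it sends an
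entire matrix to the server. Theorem~\ref{thm:lower} shows that neither
freedom helps above the threshold.

\subsection{Minimax rate and round complexity}

\begin{cor}[Sharp threshold]
\label{cor:threshold}
Under Assumptions~\ref{as:op} and~\ref{as:oracle}, for every $\eta\in(0,1)$,
\[
\Risk_n\asymp_\eta
\begin{cases}
\dfrac{L\Omega^2}{KR}+\Stat,& n\ge(1+\eta)MKR+16,\\[2mm]
\Stat,& n\le(1-\eta)MKR.
\end{cases}
\]
Moreover, for all $n,M,K\ge1$ and $0<\varepsilon\le cL\Omega^2$, the least
number of rounds for which $\Risk_n\le\varepsilon$ is
\begin{equation}
\label{eq:rounds}
R_\varepsilon\asymp
1+\min\left\{\frac{L\Omega^2}{K\varepsilon},\frac n{MK}\right\}
+\frac{\sigma^2\Omega^2}{MK\varepsilon^2}.
\end{equation}
All these rates are attained with a single final communication.
\end{cor}

\begin{proof}
In the first regime $1-N/n\ge\eta/2$, so Theorem~\ref{thm:lower}
and~\eqref{eq:known} give the claim. In the second, use
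Proposition~\ref{pro:upper} with $N-n\ge\eta N$, or return the origin.

The upper bound in~\eqref{eq:rounds} follows from~\eqref{eq:known} and from
Proposition~\ref{pro:upper} with $N\ge2n$. Conversely, suppose
$\Risk_n\le\varepsilon$. For a small enough constant in
$\varepsilon\le cL\Omega^2$, the statistical lower bound forces
$N\ge c\sigma^2\Omega^2/\varepsilon^2$. If $n\ge2N+16$,
Theorem~\ref{thm:lower} forces $KR\ge cL\Omega^2/\varepsilon$. Otherwise
$n<18N$, that is, $R>n/(18MK)$.
\end{proof}

Table~\ref{tab:summary} compares these results with the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Expected weak gap for unconstrained affine VIs, up to absolute
constants. Here $T=KR$, $N=MT$, and $\Stat$ is the statistical term.}
\label{tab:summary}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Algorithms & Dimension & Bound\\
\midrule
\multicolumn{4}{@{}l}{\textbf{Upper bounds}}\\
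Dvinskikh et al.~\cite{DNG} & Local SEG & any
 & $L\Omega^2/T+\sigma\Omega/\sqrt N$\\
\textbf{Proposition~\ref{pro:upper}} & identification & $n<MT$
 & $\sigma\Omega/\sqrt{N-n}$\\
\midrule
\multicolumn{4}{@{}l}{\textbf{Lower bounds}}\\
Dvinskikh et al.~\cite{DNG} & zero-respecting & $n\ge4T+4$
 & $L\Omega^2/T+\Stat$\\
Novoselov et al.~\cite{NDDG} & all randomized & order $MT^2$
 & $L\Omega^2/T+\Stat$\\
\textbf{Theorem~\ref{thm:lower}} and \eqref{eq:known} & all randomized
 & $n\ge MT+16$ & $(1-N/n)^{13}L\Omega^2/T+\Stat$\\
\bottomrule
\end{tabular}
\end{table}

\section{Limits of parallelism for structured operators}
\label{sec:structured}

The operators in Theorem~\ref{thm:lower} are neither symmetric nor
skew-symmetric. A complex version of the construction covers both classes, as
well as linear convergence. It loses a constant factor in the dimension. All
oracles in this section are exact.

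\subsection{Positive definite and strongly monotone systems}

For $\kappa>1$, consider two classes of operators $G(z)=Jz+q$ on $\R^n$ with
$q\ne0$. Each has an associated rate $\rho$:
\[
\begin{array}{lll}
\mathrm{PD}(\kappa):& J=J^\top,\quad I\preceq J\preceq\kappa I,
 &\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1);\\[1mm]
\mathrm{SM}(\kappa):& J+J^\top\succeq2I,\quad\norm J\le\kappa,
 &\rho=(\kappa-1)/(\kappa+1).
\end{array}
\]

\begin{teo}[Linear-rate lower bound]
\label{thm:linear}
Suppose $\delta:=12MT/n<1$, and fix either class. For every randomized
$T$-stage algorithm, the class contains an operator with
\begin{equation}
\label{eq:dist}
\E\norm{\hz-z^\star}^2\ge(1-\delta)\,\rho^{2+2T/(1-\delta)}\norm{z^\star}^2,
\end{equation}
and an operator with
\begin{equation}
\label{eq:res}
\Prob\left\{\norm{G(\hz)}\ge\frac{1-\delta}{2\kappa}\,
\rho^{1+T(1+\delta)/(1-\delta)}\norm q\right\}\ge\frac14.
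\end{equation}
This holds even if $q$ is known and every call returns both $Jz$ and
$J^\top z$.
\end{teo}

\noindent\textit{Proof sketch.}
Take $S$ Haar unitary. Every newly revealed block of $S$ then carries a
uniformly random phase, and the transfer matrix is holomorphic in that phase.
Jensen's formula makes its log-determinant a submartingale. Dividing the
log-determinant by the unexplored dimension bounds the logarithmic progress of
a stage. The proof is in Appendix~\ref{app:complex}.

\begin{cor}[Parallel depth of linear systems]
\label{cor:linear}
Let $\kappa\ge2$ and $0<\varepsilon\le1/2$. Let $T_\varepsilon\ge1$ be the
least depth at which some randomized algorithm guarantees
$\E\norm{\hz-z^\star}^2\le\varepsilon^2\norm{z^\star}^2$ on the class. For all
$n,M\ge1$,
\[
T_\varepsilon\asymp
\begin{cases}
\min\{\lceil n/M\rceil,\ \sqrt\kappa\log(1/\varepsilon)\}
 &\text{on }\mathrm{PD}(\kappa),\\
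\min\{\lceil n/M\rceil,\ \kappa\log(1/\varepsilon)\}
 &\text{on }\mathrm{SM}(\kappa).
\end{cases}
\]
If $\varepsilon\le(4\kappa)^{-2}$, the same orders hold for the requirement
that $\norm{G(\hz)}\le\varepsilon\norm q$ with probability at least $5/6$.
On $\mathrm{PD}(\kappa)$, if $\varepsilon\to0$ and
$M\sqrt\kappa\log(1/\varepsilon)=o(n)$, then
\begin{equation}
\label{eq:cheb}
T_\varepsilon=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)}.
\end{equation}
\end{cor}

\begin{proof}
Identification takes $\lceil(n+1)/M\rceil$ stages. On $\mathrm{PD}(\kappa)$,
Chebyshev iteration has relative error at most $2\rho^T$ after $T$
calls~\cite{Saad}. On $\mathrm{SM}(\kappa)$, extragradient reaches relative
error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ calls~\cite{Tse}.
Relative error $\varepsilon/\kappa$ implies relative residual at most
$\varepsilon$. This proves the upper bounds.

For the lower bounds, either $T>n/(24M)$ or $\delta\le1/2$. In the second case
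\eqref{eq:dist} gives $2\varepsilon^2\ge\rho^{6T}$, and hence
$6T\log(1/\rho)\ge\log(1/\varepsilon)$. For the residual criterion,
\eqref{eq:res} gives $4\kappa\varepsilon\ge\rho^{4T}$, and hence
$8T\log(1/\rho)\ge\log(1/\varepsilon)$. Now use
$\log(1/\rho)\asymp\kappa^{-1/2}$ on $\mathrm{PD}(\kappa)$ and
$\log(1/\rho)\asymp\kappa^{-1}$ on $\mathrm{SM}(\kappa)$.

In the regime of~\eqref{eq:cheb}, the Chebyshev bound gives the upper estimate
and shows that $\delta\to0$ at $T=T_\varepsilon$. Then~\eqref{eq:dist} gives
the lower estimate.
\end{proof}

For large $\kappa$, the depth~\eqref{eq:cheb} is asymptotic to
$\frac12\sqrt\kappa\log(1/\varepsilon)$. By~\eqref{eq:res}, the same
asymptotics hold for the residual criterion of~\cite{DEM} if, in addition,
$\log\kappa=o(\log(1/\varepsilon))$.

\subsection{Bilinear games and convex quadratics}

\begin{teo}[Sublinear rates]
\label{thm:sublinear}
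Let $n\ge40MT$. For every randomized $T$-stage algorithm there exist
\begin{enumerate}
\item a bilinear saddle operator satisfying Assumption~\ref{as:op} for which
$\E\Gap_\Omega(\hz)\ge cL\Omega^2/T$;
\item a convex $L$-smooth quadratic $F$, accessed through $G=\nabla F$ and
having a minimizer of norm at most $\Omega$, for which
$\E F(\hz)-\min F\ge cL\Omega^2/T^2$.
\end{enumerate}
\end{teo}

Extragradient and accelerated gradient descent attain these rates on one
device. The proof is also in Appendix~\ref{app:complex}.

\section{Conclusion}

For unconstrained affine VIs with a common bounded-variance oracle, the better
of Local SEG and direct identification has optimal round complexity in every
dimension. The change from one to the other occurs at $n=MKR$. When the
dimension exceeds this threshold by a fixed factor, additional devices reduce
the variance but do not improve the worst-case optimization rate.

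We have not determined the risk inside the window $n=(1+o(1))MKR$, and the
exponent $13$ in Theorem~\ref{thm:lower} is not optimized. For symmetric and
bilinear operators, we have located the threshold only up to a constant
factor.

\appendix

\section{Partially revealed isometries}
\label{app:isometry}

Fix $\rho\in(0,1)$ and a unit vector $b$. We use two random matrices.
\begin{itemize}
\item \emph{Real ensemble.} Fix a unit vector $b_0\perp b$ in $\R^n$. The
matrix $S$ satisfies $Sb_0=0$ and maps $b_0^\perp$ onto $b^\perp$ by a
Haar-distributed isometry.
\item \emph{Complex ensemble.} The matrix $S$ is Haar unitary on $\C^d$.
\end{itemize}
In both cases put $B:=I-\rho S$ and $x:=B^{-1}b$. The algorithm's seed is
independent of $S$, and we include it in the past from the start.

\subsection{Revealing steps}

Suppose $S$ has been revealed on a subspace $V$, with $V\perp b_0$ in the real
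ensemble. Initially $V=\{0\}$. Define
\[
A:=SP_V,\qquad Q:=S-A,\qquad X:=V^\perp,\qquad W:=(SV)^\perp .
\]
In the real ensemble let $X^\circ=X\cap b_0^\perp$ and $W^\circ=W\cap b^\perp$;
there $b_0\in X$ and $b\in W$ at all times. In the complex ensemble let
$X^\circ=X$ and $W^\circ=W$. Thus $Q$ maps $X^\circ$ isometrically onto
$W^\circ$ and vanishes on $(X^\circ)^\perp$.

A \emph{forward step} chooses a subspace $U\subseteq X^\circ$ as a function of
the past and reveals $Q_U:=QP_U$. A \emph{backward step} chooses
$Z\subseteq W^\circ$ as a function of the past and reveals $U:=Q^*Z$ and
$Q_U$. Primes denote quantities after the step. In both cases
$V'=V\oplus U$ and $A'=A+Q_U$.

A forward step with $P_{X^\circ}z\in U$ determines $Sz$. A backward step with
$P_{W^\circ}z\in Z$ determines $S^*z$. Enlarging $U$ or $Z$ only reveals more,
so we may prescribe their dimensions.

\begin{lem}[Hidden Haar matrix; cf.~{\cite[Theorem~3.1]{DEM}}]
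\label{lem:haar}
After any sequence of steps, conditionally on the past, $Q$ is a
Haar-distributed isometry from $X^\circ$ onto $W^\circ$.
\end{lem}

\begin{proof}
Use induction. In a forward step, $U$ is fixed given the past. The law of $Q$
is invariant under right multiplication by the isometries of $X^\circ$ that
fix $U$ pointwise. These preserve $Q_U$ and act transitively on its possible
completions. Hence $Q'$ is Haar given $Q_U$. For a backward step, apply the
same argument to $Q^*$.
\end{proof}

\subsection{Transfer matrix and frontier vector}

The following quantities are determined by the past:
\[
y:=(I-\rho A)^{-1}b,\qquad
\Phi:=\rho P_X(I-\rho A)^{-1},\qquad
\Theta:=\Phi|_W,\qquad
f:=P_{X^\circ}\Phi b.
\]
We call the square matrix $\Theta:W\to X$ the \emph{transfer matrix} and $f$
the \emph{frontier vector}. Initially $\Theta=\rho I$ and $f=\rho b$. Note that
\begin{equation}
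\label{eq:residual}
By-b=-\rho Qy=-Qf.
\end{equation}

\begin{lem}[Energy and feedback identities]
\label{lem:transfer}
Let $h$ be any vector and $v=(I-\rho A)^{-1}h$. Then
\begin{equation}
\label{eq:energy}
\norm{\Phi h}^2=\rho^2\norm v^2-\norm{v-h}^2.
\end{equation}
In particular, $\norm\Theta\le\rho$ and $\norm\Phi^2\le\rho^2/(1-\rho^2)$.
After a step of either kind,
\begin{equation}
\label{eq:feedback}
\Phi'h+a=\Phi h+\Theta Q_Ua,\qquad
a=(I-P_U\Theta Q_U)^{-1}P_U\Phi h\in U,
\end{equation}
and the two terms on the left are orthogonal.
\end{lem}

\begin{proof}
We have $v-h=\rho Av$ and $\norm{Av}^2=\norm v^2-\norm{P_Xv}^2$, which
gives~\eqref{eq:energy}. Put $t=\norm{v-h}$. If $h\in W$, then $h\perp v-h$,
so $\norm{\Theta h}^2=\rho^2\norm h^2-(1-\rho^2)t^2$. In general,
\[
\norm{\Phi h}^2\le\rho^2(t+\norm h)^2-t^2\le\rho^2\norm h^2/(1-\rho^2).
\]

For the update, set $v'=(I-\rho A')^{-1}h$ and $a=\rho P_Uv'$. Then
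$(I-\rho A)v'=h+Q_Ua$. Applying $\Phi$ and using $X=X'\oplus U$ gives the
first identity in~\eqref{eq:feedback}. Projecting it onto $U$ gives the
second; the inverse exists because $\norm\Theta<1$.
\end{proof}

\section{Real construction}
\label{app:real}

This appendix uses the real ensemble and one-dimensional forward steps.

\subsection{One-step estimates}

\begin{lem}[Spherical averages]
\label{lem:sphere}
Let $w$ be uniform on the unit sphere of a real subspace of dimension
$m\ge16$. Let $\norm g\le1$ and $\beta=\inner gw$. For every vector $v$ and
every linear map $H$ on that subspace,
\[
\left|\E\frac{\inner vw}{1-\beta}\right|\le\frac{\norm v}{m-3},
\qquad
\frac{\norm H_F^2}{m}\le\E\frac{\norm{Hw}^2}{(1-\beta)^2}
\le\frac{4\norm H_F^2}{m}.
\]
\end{lem}

\begin{proof}
Choose coordinates with $\beta=\gamma w_1$, $0\le\gamma\le1$. The variable
$t=w_1^2/(1-w_1^2)$ is a ratio of independent $\chi^2_1$ and $\chi^2_{m-1}$
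variables, so $\E t=1/(m-3)$ and $\E t^2=3/((m-3)(m-5))$. By sign symmetry,
only $v_1$ contributes to the first expectation, and
\[
0\le\E\frac{w_1}{1-\beta}=\E\frac{\gamma w_1^2}{1-\beta^2}\le\E t.
\]
Similarly, $\E[w_iw_j/(1-\beta)^2]=0$ for $i\ne j$. On the diagonal, averaging
over $\pm w$ replaces $(1-\beta)^{-2}$ by $(1+\beta^2)/(1-\beta^2)^2$, which
lies between $1$ and $2(1-w_1^2)^{-2}$. Finally, $\E[w_i^2(1-w_1^2)^{-2}]$
equals $\E[t+t^2]$ for $i=1$ and $(1+\E t)/(m-1)$ for $i>1$. Both are at most
$2/m$.
\end{proof}

Define the loss operator on $W$ and the total loss by
\[
\Delta:=I-\Theta^\top\Theta\succeq0,\qquad D:=\tr\Delta.
\]
Initially $D=n(1-\rho^2)$. Since $b\in W$, we always have $\norm f\le1$.

\begin{lem}[One query]
\label{lem:real}
Let $m=\dim X^\circ\ge16$. Reveal $Su$ for a unit vector $u\in X^\circ$, and
put $\alpha=\inner uf$. Conditionally on the past,
\begin{align}
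\E D'&\le\Bigl(1+\frac2{m-3}\Bigr)D,\label{eq:D}\\
\E\norm{f'}^2&\ge\Bigl(1-\frac3{m-3}\Bigr)\norm f^2-\frac{\alpha^2D}{m}.
\label{eq:f}
\end{align}
Suppose also that a subspace $Y\subseteq X^\circ$ is determined by the past
and contains $u$, and that $Y':=Y\cap u^\perp$ has dimension at most $m/8$.
Then
\begin{equation}
\label{eq:batch}
\E\norm{P_{Y'}f'}^2\le\norm{P_Yf}^2-\frac{\alpha^2}2+\frac1{m-3}.
\end{equation}
\end{lem}

\begin{proof}
By Lemma~\ref{lem:haar}, $w=Su$ is uniform on the unit sphere of $W^\circ$.
Put $g=\Theta^\top u$ and $\beta=\inner gw$. For $v\in W'=W\cap w^\perp$,
identity~\eqref{eq:feedback} reads
\begin{equation}
\label{eq:rankone}
\Theta'v+a_vu=\Theta(v+a_vw),\qquad a_v=\frac{\inner gv}{1-\beta}.
\end{equation}
Taking squared norms gives
$\inner{\Delta'v}v=\inner{\Delta(v+a_vw)}{v+a_vw}$. Sum this over an
orthonormal basis of $W'$:
\begin{align*}
D'&=D-\inner{\Delta w}w+\frac{2\inner{\Delta w}{g-\beta w}}{1-\beta}
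 +\inner{\Delta w}w\frac{\norm g^2-\beta^2}{(1-\beta)^2}\\
&=D+\frac{2\inner{\Delta g}w}{1-\beta}
 -\inner{\Delta w}w\frac{1-\norm g^2}{(1-\beta)^2}.
\end{align*}
The subtracted term is nonnegative, and $\norm{\Delta g}\le D$.
Lemma~\ref{lem:sphere} now gives~\eqref{eq:D}.

Next take $v=b$ in~\eqref{eq:rankone} and project onto $X^\circ\cap u^\perp$:
\begin{equation}
\label{eq:fupdate}
f'=(f-\alpha u)+\frac{\alpha}{1-\beta}Hw,\qquad
H:=P_{X^\circ\cap u^\perp}\Theta|_{W^\circ}.
\end{equation}
The matrix $H$ is obtained from the contraction $\Theta$ by deleting the rows
$u,b_0$ and the column $b$. Since $\norm\Theta_F^2=m+1-D$, we have
$\norm H_F^2\ge m-D-2$. Expanding the square and using
Lemma~\ref{lem:sphere},
\[
\E\norm{f'}^2\ge\norm f^2-\alpha^2
-\frac{2|\alpha|\norm{f-\alpha u}}{m-3}
+\alpha^2\Bigl(1-\frac{D+2}m\Bigr).
\]
Both $2|\alpha|\norm{f-\alpha u}$ and $\alpha^2$ are at most $\norm f^2$. This
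proves~\eqref{eq:f}.

Finally, project~\eqref{eq:fupdate} onto $Y'$ and expand in the same way. The
first square is $\norm{P_Yf}^2-\alpha^2$. The expected cross term is at most
$\norm f^2/(m-3)\le1/(m-3)$. Since $\norm{P_{Y'}H}_F^2\le m/8$, the expected
last square is at most $\alpha^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Set
\[
\theta:=\frac{n-N-6}{n}\ge\frac58\Bigl(1-\frac Nn\Bigr),\qquad
1-\rho^2:=\frac{\theta^{10}}{1280\,T},\qquad
s:=\Omega\sqrt{1-\rho^2},
\]
and use the exact oracle for $G(z)=\frac L2(Bz-sb)$. This operator is monotone
and $L$-Lipschitz, and its unique root is $z^\star=sx$. The vector $b$ is
orthogonal to the ranges of $S$ and $A$. Hence the equations $x=b+\rho Sx$ and
$y=b+\rho Ay$ imply
\begin{equation}
\label{eq:norms}
\max\{\norm x^2,\norm y^2\}\le\frac1{1-\rho^2}.
\end{equation}
In particular, Assumption~\ref{as:op} holds for every $S$.

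At the start of each stage, choose $M$ orthonormal vectors in $X^\circ$ whose
span contains the projections of the stage's queries onto $X^\circ$. Reveal
their images one at a time. This supplies all replies and takes $N$ steps in
total. Let $f_j,D_j,m_j$ be the quantities after $j$ steps, and let $\alpha_j$
be the coefficient in the next step. For $j<N$ we have $m_j=n-1-j\ge16$ and
$m_j-3\ge\theta n$.

\paragraph{Step 1: a stage queries bounded frontier energy.}
Split the vectors of each stage into as few consecutive groups of size at most
$\lceil\theta n/8\rceil$ as possible. There are at most $T+8/\theta$ groups in
total. Apply~\eqref{eq:batch} with $Y$ spanned by the unanswered vectors of
the current group. This is allowed because they were fixed at the start of the
stage. The inequalities telescope within a group, and $\norm{P_Yf}\le1$ at its
start. Summing over the groups,
\begin{equation}
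\label{eq:alpha}
\sum_{j<N}\E\alpha_j^2\le2\Bigl(T+\frac8\theta\Bigr)+\frac{2N}{\theta n}
\le\frac{20T}\theta.
\end{equation}

\paragraph{Step 2: the total loss stays small.}
Put $k=n-N$. Two products telescope:
\begin{align*}
\prod_{j<N}\Bigl(1+\frac2{m_j-3}\Bigr)
&=\frac{(n-2)(n-3)}{(k-2)(k-3)}\le\theta^{-2},\\
\prod_{j<N}\Bigl(1-\frac3{m_j-3}\Bigr)
&=\frac{(k-4)(k-5)(k-6)}{(n-4)(n-5)(n-6)}\ge\theta^3.
\end{align*}
By~\eqref{eq:D}, the process $D_j/\prod_{i<j}(1+2/(m_i-3))$ is a nonnegative
supermartingale. Let $\lambda=8\theta^{-5}n(1-\rho^2)$, and let $\tau$ be the
first $j$ with $D_j>\lambda$, or $\infty$ if there is none. The maximal
inequality gives
\[
\Prob\{\tau\le N\}\le\frac{D_0}{\lambda\theta^2}=\frac{\theta^3}8.
\]

\paragraph{Step 3: the frontier vector survives.}
Applying~\eqref{eq:f} on the event $\{\tau>j\}$ gives
\[
\E\norm{f_{(j+1)\wedge\tau}}^2\ge
\Bigl(1-\frac3{m_j-3}\Bigr)\E\norm{f_{j\wedge\tau}}^2
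-\frac\lambda{\theta n}\E\alpha_j^2.
\]
Iterating and using~\eqref{eq:alpha},
\[
\E\norm{f_{N\wedge\tau}}^2\ge\theta^3\rho^2-\frac{20\lambda T}{\theta^2n}
=\theta^3\rho^2-\frac{\theta^3}8.
\]
Since $\norm{f_j}\le1$ and $\rho^2\ge3/4$, Step 2 yields
$\E\norm{f_N}^2\ge\theta^3/2$.

\paragraph{Step 4: the frontier vector bounds the gap.}
Let $y,f,Q$ refer to the final state, and take the comparison point
$z=s(x+y)/2$. By~\eqref{eq:norms}, $\norm{z-z^\star}\le\Omega$.
By~\eqref{eq:residual}, $G(z)=\frac{Ls}4B(y-x)=-\frac{Ls}4Qf$. For every $h$,
\[
2\inner{Bh}h-\norm{Bh}^2=\norm h^2-\rho^2\norm{Sh}^2\ge0.
\]
Writing $\hz-z=(\hz-sy)+s(y-x)/2$ and taking $h=y-x$, we obtain
\[
\Gap_\Omega(\hz)\ge-\frac{Ls}4\inner{Qf}{\hz-sy}+\frac{Ls^2}{16}\norm f^2.
\]
Given the past, $\hz,y,f$ are fixed, and $Q$ has the same law as $-Q$. The
first term is therefore nonnegative with conditional probability at least
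$1/2$. As the gap is always nonnegative,
\[
\E\Gap_\Omega(\hz)\ge\frac{Ls^2}{32}\E\norm f^2
\ge\frac{\theta^{13}}{81920}\cdot\frac{L\Omega^2}{T}.
\]
This proves the theorem.\qed

\section{Complex construction}
\label{app:complex}

In the complex ensemble $f=\Phi b$. Given the past, $Q$ and $\zeta Q$ have the
same law whenever $|\zeta|=1$. In a step of either kind, this substitution
preserves $U,X',W'$ and replaces $Q_U$ by $\zeta Q_U$. We may therefore
compute conditional expectations by first averaging over a uniform phase
$\zeta$. Denote this average by $\E_\zeta$. If a vector-valued function
$\varphi$ is holomorphic near the closed unit disc, then
\begin{equation}
\label{eq:jensen}
\E_\zeta\varphi(\zeta)=\varphi(0),\qquad
\E_\zeta\log\norm{\varphi(\zeta)}\ge\log\norm{\varphi(0)}.
\end{equation}
The inequality follows from Jensen's formula for the component of $\varphi$
along $\varphi(0)$.

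\subsection{One-step estimates}

\begin{lem}[One block]
\label{lem:complex}
Suppose a step reduces $\dim X$ from $m$ to $m'\ge2$, and put
$\omega=\log\frac{m'-1}{m-1}$. The following hold conditionally on the past.
\begin{enumerate}
\item[(a)] For either kind of step,
$\E\log|\det\Theta'|\ge\log|\det\Theta|$.
\item[(b)] For a backward step, $\E\norm{f'}^2\le\norm f^2$ and
$\E\log\norm{f'}^2\ge\log\norm f^2+\omega$.
\item[(c)] For a forward step with $f\in U$, $\E\norm{f'}^2\le\rho^2\norm f^2$
and
\[
\E\log\norm{f'}^2\ge\log\norm f^2+\omega+\frac2{m'}\log|\det\Theta|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Write $\Theta$ in blocks for $X=U\oplus X'$ and $W=Q_UU\oplus W'$,
identifying $Q_UU$ with $U$ through $Q_U$. By~\eqref{eq:feedback},
\[
\Theta'(\zeta)=\Theta_{22}
+\zeta\Theta_{21}(I-\zeta\Theta_{11})^{-1}\Theta_{12}.
\]
The Schur complement formula gives
\[
p(\zeta):=\det\begin{pmatrix}I-\zeta\Theta_{11}&-\Theta_{12}\\
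\zeta\Theta_{21}&\Theta_{22}\end{pmatrix}
=\det(I-\zeta\Theta_{11})\det\Theta'(\zeta).
\]
This is a polynomial of degree at most $k=\dim U$, and its coefficient of
$\zeta^k$ has modulus $|\det\Theta|$. Applying~\eqref{eq:jensen} to
$\zeta^kp(1/\zeta)$ gives $\E_\zeta\log|p|\ge\log|\det\Theta|$. Since
$\norm{\Theta_{11}}<1$, the function $\log|\det(I-\zeta\Theta_{11})|$ is
harmonic near the closed disc, and its average is zero. This proves (a).

\smallskip\noindent\emph{Second moments in (b) and (c).}
Let $a(\zeta)=(I-\zeta P_U\Theta Q_U)^{-1}P_Uf$. By~\eqref{eq:feedback},
\begin{equation}
\label{eq:phase}
f'(\zeta)+a(\zeta)=f+\zeta\Theta Q_Ua(\zeta),
\qquad f'(\zeta)\perp a(\zeta).
\end{equation}
The last summand has average zero, and
$\E_\zeta\norm a^2\ge\norm{a(0)}^2=\norm{P_Uf}^2$. Therefore
\[
\E_\zeta\norm{f'}^2\le\norm f^2-(1-\rho^2)\E_\zeta\norm a^2
\le\norm f^2-(1-\rho^2)\norm{P_Uf}^2.
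\]

\smallskip\noindent\emph{Logarithms in (b) and (c).}
For $w$ uniform on the unit sphere of $\C^m$, the variable
$\nu=\sum_{i\le m'}|w_i|^2$ has law $\mathrm{Beta}(m',m-m')$. Thus
$\E\log\nu\ge-\log\E\nu^{-1}=\omega$.

In a backward step, \eqref{eq:jensen} and~\eqref{eq:phase} give
$\E_\zeta\log\norm{f'}\ge\log\norm{P_{X'}f}$. The subspace $X'$ is uniformly
distributed in $X$, so $\norm{P_{X'}f}^2$ has the law of $\nu\norm f^2$. This
proves (b).

In (c) we have $P_{X'}f=0$, so
$f'(\zeta)=\zeta P_{X'}\Theta Q_Ua(\zeta)$ and $a(0)=f$. Applying
\eqref{eq:jensen} to $f'(\zeta)/\zeta$ gives
\[
\E_\zeta\log\norm{f'}\ge\log\norm{P_{X'}\Theta Q_Uf}.
\]
The matrix $P_{X'}\Theta$ is determined by the past, and $Q_Uf=\norm f\,w$
with $w$ uniform on the unit sphere of $W$. Let $s_1,\dots,s_{m'}$ be the
singular values of $P_{X'}\Theta$. By interlacing, their product is at least
the product of the $m'$ smallest singular values of $\Theta$. That product is
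at least $|\det\Theta|$, because $\norm\Theta\le1$. In singular-vector
coordinates, concavity gives
\[
\log\sum_{i\le m'}s_i^2|w_i|^2\ge
\log\nu+\sum_{i\le m'}\frac{|w_i|^2}{\nu}\log s_i^2.
\]
Each weight $|w_i|^2/\nu$ has mean $1/m'$. Taking expectations proves (c).
\end{proof}

\subsection{Error of an arbitrary algorithm}

\begin{pro}[Haar unitary lower bound]
\label{pro:unitary}
Let $0<\delta<1$ and $4MT\le\delta(d-1)$. Suppose an algorithm is given $S^*b$
and, in each of $T$ stages, obtains $M$ products with $S$ and $M$ products
with $S^*$. Then $\E\norm x^2=1/(1-\rho^2)$, and the output $\hat x$ satisfies
\begin{gather}
\E\norm{\hat x-x}^2\ge(1-\delta)\rho^{2+2T/(1-\delta)}\,\E\norm x^2,
\label{eq:udist}\\
\Prob\Bigl\{\norm{B\hat x-b}^2\ge\mathrm e^{-1}(1-\rho^2)(1-\delta)^2
\rho^{2+2T(1+\delta)/(1-\delta)}\Bigr\}\ge\frac14.
\label{eq:ures}
\end{gather}
\end{pro}

\begin{proof}
Reveal $S^*b$ by a one-dimensional backward step. Answer each stage by a
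forward step of dimension $M+1$, followed by a backward step of dimension $M$.
The extra forward dimension is used to ensure $f\in U$. In total
$1+(2M+1)T\le4MT$ dimensions are revealed. The final unexplored dimension
$m_*$ therefore satisfies
\[
\frac{m_*}d\ge\frac{m_*-1}{d-1}\ge1-\delta,
\]
and in particular $m_*\ge2$.

\paragraph{Frontier vector.}
The variables $\log\norm f$ and $\log|\det\Theta|$ are bounded above, so their
expectations are defined and Lemma~\ref{lem:complex} can be iterated. Part (a)
gives $\E\log|\det\Theta|\ge d\log\rho$ at all times. The terms $\omega$
telescope, and there are $T$ forward steps. Since $f=\rho b$ initially, the
final frontier vector satisfies
\begin{equation}
\label{eq:logf}
\E\norm f^2\le\rho^{2T+2},\qquad
\E\log\norm f^2\ge\log(1-\delta)+\Bigl(1+\frac T{1-\delta}\Bigr)\log\rho^2.
\end{equation}

\paragraph{Distance.}
The function $(I-\rho A-\rho\zeta Q)^{-1}b$ is holomorphic near the closed
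disc, because $\norm{A+\zeta Q}\le1$ on that disc. By~\eqref{eq:jensen}, the
conditional mean of $x$ is $y$. The equality $\norm{x-b}=\rho\norm x$ and
identity~\eqref{eq:energy} give
\[
(1-\rho^2)\norm x^2=2\operatorname{Re}\inner xb-1,\qquad
(1-\rho^2)\norm y^2+\norm f^2=2\operatorname{Re}\inner yb-1.
\]
Before any step $y=b$, so $\E x=b$ and $\E\norm x^2=1/(1-\rho^2)$. In the
final state, subtracting the two identities and taking conditional
expectations gives
\[
\E\bigl[\norm{x-y}^2\mid\text{past}\bigr]=\frac{\norm f^2}{1-\rho^2}.
\]
The conditional mean minimizes the mean-square error. Thus
$\E\norm{\hat x-x}^2\ge\E\norm f^2\,\E\norm x^2$. Now~\eqref{eq:udist} follows
from~\eqref{eq:logf} and Jensen's inequality.

\paragraph{Residual.}
Put $h=(I-\rho A)\hat x-b$, which is determined by the past. Then
$B\hat x-b=h-Q(f+\Phi h)$. The average of its squared norm over $\pm Q$ is
\[
\norm h^2+\norm{f+\Phi h}^2\ge\frac{\norm f^2}{1+\norm\Phi^2}
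\ge(1-\rho^2)\norm f^2.
\]
Here we used $\norm f\le\norm{f+\Phi h}+\norm\Phi\norm h$, the Cauchy--Schwarz
inequality, and Lemma~\ref{lem:transfer}. Hence
$\norm{B\hat x-b}^2\ge(1-\rho^2)\norm f^2$ with conditional probability at
least $1/2$.

Set $\xi=\norm f^2/\rho^{2T+2}$ and
$\Lambda=-\log(1-\delta)-\frac{T\delta}{1-\delta}\log\rho^2$.
By~\eqref{eq:logf}, the nonnegative variable $\xi-1-\log\xi$ has mean at most
$\Lambda$. Markov's inequality gives $\log\xi\ge-1-2\Lambda$ with probability
at least $1/2$. This event is determined by the past, and~\eqref{eq:ures}
follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:sublinear}}

Identify $\C^d$ with $\R^{2d}$, so that the adjoint becomes the transpose. The
vectors $Bz$, $B^*z$, and
\[
B^*Bz=(1+\rho^2)z-\rho Sz-\rho S^*z
\]
are all determined by $Sz$ and $S^*z$, and $B^*b$ is determined by $S^*b$.
Proposition~\ref{pro:unitary} therefore applies to every $T$-stage algorithm
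for each operator below.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $d=\lfloor n/2\rfloor$. Since $n>12$, we have $d-1\ge n/3$, so
$4MT\le\delta(d-1)$. Use the value of $\rho$ associated with the class, and set
\[
G(z)=\frac{B^*(Bz-b)}{(1-\rho)^2}\ \text{ for }\mathrm{PD}(\kappa),\qquad
G(z)=\frac{Bz-b}{1-\rho}\ \text{ for }\mathrm{SM}(\kappa).
\]
If $n$ is odd, add a coordinate on which $G$ is the identity. The inequalities
$\operatorname{Re}\inner{Bz}z\ge(1-\rho)\norm z^2$ and $\norm B\le1+\rho$ show
that each operator lies in its class. Its root is $x$. Since~\eqref{eq:udist}
holds on average over $S$, inequality~\eqref{eq:dist} holds for some $S$.

Let $\hat x$ be the component of $\hz$ in $\C^d$. For $\mathrm{SM}(\kappa)$,
we have $\norm{G(\hz)}/\norm q\ge\norm{B\hat x-b}$ and
$1-\rho^2\ge\kappa^{-1}$. For $\mathrm{PD}(\kappa)$, we have
$\norm{G(\hz)}/\norm q\ge\kappa^{-1/2}\norm{B\hat x-b}$ and
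$1-\rho^2\ge\kappa^{-1/2}$. In both cases~\eqref{eq:ures}
implies~\eqref{eq:res} for some $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
Take $d=\lfloor n/4\rfloor$, $\delta=1/2$, $\rho^2=1-1/(2T)$, and
$s=\Omega/(4\sqrt T)$. Then $d-1\ge8MT$ and $\rho^{2+6T}\ge1/16$. Use
\[
G(u,v)=\frac L2\bigl(B^*v,\ sb-Bu\bigr)
\qquad\text{or}\qquad
F(u)=\frac L8\norm{Bu-sb}^2,
\]
with zero operator on the unused coordinates. The solutions are $(sx,0)$ and
$sx$, and both operators are $L$-Lipschitz. Let $s\hat x$ be the $u$-component
of the output. Markov's inequality gives $\Prob\{\norm x^2>16T\}\le1/8$.
Together with~\eqref{eq:ures}, this shows that with probability at least $1/8$,
\[
\norm{sx}\le\Omega\qquad\text{and}\qquad\norm{B\hat x-b}^2\ge c/T.
\]
On this event the instance is admissible. In the quadratic case,
$F(\hz)-\min F\ge cLs^2/T$, which is of order $L\Omega^2/T^2$. In the bilinear
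case, skew-symmetry gives
\[
\Gap_\Omega(\hz)=\Omega\norm{G(\hz)}\ge\frac{L\Omega s}2\norm{B\hat x-b}
\ge\frac{cL\Omega^2}T.
\]
Both errors are nonnegative. Averaging over the admissible $S$ therefore
yields an instance with the claimed expected error.
\end{proof}

\end{document}
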